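# Sharp Error Conditions for Convergence of Function Values in Some Methods for Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ε-subgradient model algorithm of Birge, Qi, and Wei for a proper lower-semicontinuous convex function $f$ on $R^n$, which need not have a minimizer. Suppose that the partial sums $T_k$ of the stepsizes $t_k$ diverge and that the subgradient errors tend to zero.

(i) If the step lengths are controlled by the subgradient norms, then $f(x_k)\to\inf f$ under descent errors of the nonsummable order $t_k/T_k$.

(ii) Under the same length condition, descent errors $\psi_kt_k/T_k$ with nondecreasing $\psi_k\ge1$ still give $\liminf f(x_k)=\inf f$, provided that $\sum t_k/(T_k\psi_k^{n/2})=\infty$. For unit stepsizes and $n\ge2$, the thresholds in (i) and (ii) are exact.

(iii) If each step equals $-t_k$ times the ε-subgradient, then $f(x_k)\to\inf f$ with no further condition on the errors. For such steps we also determine the worst-case error of the last iterate within a factor of 10, for every dimension and all finite sequences of stepsizes and errors.

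**Key Words.** Nonsmooth convex minimization, Global convergence, Nonsummable errors, Convergence rate.

**AMS Classification.** 90C25, 90C30, 65K05.

## 1. Introduction

Convergence proofs for inexact convex minimization methods commonly assume bounded level sets or summable errors. Some precaution is needed. Examples of Rockafellar [12] and Todd [16] show that subgradients can tend to zero along a sequence whose values stay away from the infimum. Functions for which this cannot happen are studied in [1] and [5], and methods that converge without a minimizer in [6] and [4].

Birge, Qi, and Wei [3] called this failure the Rockafellar–Todd phenomenon and excluded it for a general model algorithm. Their model has stepsizes $t_k$, errors $\varepsilon_{1,k}$ in a descent inequality, and errors $\varepsilon_{2,k}$ in the subgradients. Their Theorem 2.1(iv) gives $f(x_k)\to\inf f$ under the following hypotheses:

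- $\sum t_k=\infty$, and the step lengths are controlled by the subgradient norms.
- $\sum\varepsilon_{1,k}<\infty$.
- $\varepsilon_{2,k}\to0$ and $\sum t_k\varepsilon_{2,k}<\infty$.

More is known for particular methods. The bound of Schmidt, Le Roux, and Bach [14] tolerates displacement errors $o(k^{-1/2})$ in the proximal gradient method, for the best or the averaged iterate, when a minimizer exists. For steps along negative ε-subgradients, vanishing errors give convergence of the best value, and of all values under additional assumptions such as descent or coercivity [4], [8]. Dimension-free bounds for the last iterate contain a harmonic sum of the errors [15], [10], [17], and the resulting logarithmic losses are unavoidable [7], [9].

The work closest to our last-iterate bound is that of Beretta, Cesari, Colomboni, and Paudice [2]. They consider the projected subgradient method with constant stepsize, applied to a Lipschitz function that has a minimizer. They replace the logarithm by the dimension and show that this order is optimal. A version with stepsizes of order $k^{-1/2}$ on bounded sets is reported in Section 2 of [2].

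Our aim is to find how large the errors in the model of [3] may be.

Throughout, $f:R^n\to R\cup\{+\infty\}$ is proper, lower semicontinuous, and convex, and $f^*=\inf f\ge-\infty$. The norm is Euclidean. For $\varepsilon\ge0$ and $x\in\operatorname{dom}f$,

$$\partial_\varepsilon f(x)=\{g: f(y)\ge f(x)+\langle g,y-x\rangle-\varepsilon\ \text{ for all }y\in R^n\}.\tag{1.1}$$

**Algorithm 1** [3]. Start from $x_1\in\operatorname{dom}f$. At iteration $k$, choose $t_k>0$, $\varepsilon_{1,k}\ge0$, $\varepsilon_{2,k}\ge0$, a point $x_{k+1}$, and $g_{k+1}\in\partial_{\varepsilon_{2,k}}f(x_{k+1})$ such that

$$f(x_{k+1})\le f(x_k)-t_k\|g_{k+1}\|^2+\varepsilon_{1,k}.\tag{1.2}$$

Requiring $x_1\in\operatorname{dom}f$ costs at most the first iterate. We write

$$T_k=t_1+\dots+t_k,\qquad T_0=0,\qquad \bar\varepsilon=\limsup_{k\to\infty}\varepsilon_{2,k}.$$

As in [3], the steps are subject to one of two conditions. The first is that, for some $m>0$ and all $k$,

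$$m\|x_{k+1}-x_k\|\le t_k\|g_{k+1}\|+\sqrt{t_k\varepsilon_{1,k}}.\tag{1.3}$$

This relaxes condition (2.2) of [3], which lacks the last term. The second is

$$x_{k+1}=x_k-t_kg_{k+1}.\tag{1.4}$$

Under (1.4), inequality (1.2) holds automatically with $\varepsilon_{1,k}=\varepsilon_{2,k}$. We measure the descent errors by

$$\varepsilon_{1,k}\le\psi_k\frac{t_k}{T_k}+\delta_k,\qquad 1\le\psi_1\le\psi_2\le\cdots,\qquad \delta_k\ge0,\quad\sum_k\delta_k<\infty.\tag{1.5}$$

Section 2 proves the three convergence statements of the abstract, in a form that also allows $\bar\varepsilon>0$. Section 3 gives the two-sided bound for the last iterate under (1.4) and the examples that establish sharpness. Section 4 applies the results to proximal point and subgradient methods.

## 2. Global Convergence

Four lemmas precede the main theorem. The first finds iterates at which $\|x_{k+1}\|\|g_{k+1}\|$ is at most of order $\psi_N$.

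**Lemma 2.1.** *Let Algorithm 1 satisfy* (1.3), (1.5), *and* $\bar\varepsilon<\infty$. *Fix* $b\in R$ *and* $\theta\in(0,\frac12]$. *There is* $C>0$ *such that, whenever* $f(x_{N+1})\ge b$, *some* $k\le N$ *with* $T_k\ge T_N/2$ *satisfies*

$$\|x_{k+1}\|\le C\sqrt{\psi_NT_N},\qquad\|g_{k+1}\|\le C\sqrt{\psi_N/T_N},\tag{2.1}$$

$$f(x_{N+1})\le f(x_{k+1})+2\theta\psi_N+\sum_{i>k}\delta_i.\tag{2.2}$$

*Proof.* The constants $C_i$ below do not depend on $N$. For arbitrary $N$, put

$$F_N=\max_{i\le N+1}f(x_i),\qquad K_N=\psi_N+F_N-f(x_{N+1})\ge\psi_N.$$

Summation by parts gives

$$\sum_{i=1}^N\sqrt{T_i}\,[f(x_i)-f(x_{i+1})]=\sum_{i=1}^N\big(\sqrt{T_i}-\sqrt{T_{i-1}}\big)[f(x_i)-f(x_{N+1})]\le K_N\sqrt{T_N}.$$

Since $\sum_{i\le N}t_i/\sqrt{T_i}\le2\sqrt{T_N}$, condition (1.5) gives

$$\sum_{i=1}^N\sqrt{T_i}\,\varepsilon_{1,i}\le\Big(2\psi_N+\sum_i\delta_i\Big)\sqrt{T_N}.$$

Combining these two bounds with (1.2), we obtain

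$$\sum_{i=1}^N\sqrt{T_i}\,\big(t_i\|g_{i+1}\|^2+\varepsilon_{1,i}\big)\le C_1K_N\sqrt{T_N}.\tag{2.3}$$

By (1.3), $m\|x_{i+1}-x_i\|\le\sqrt{2t_i}\,(t_i\|g_{i+1}\|^2+\varepsilon_{1,i})^{1/2}$. The Cauchy–Schwarz inequality and (2.3) then yield

$$m\sum_{i=1}^N\|x_{i+1}-x_i\|\le2\sqrt{C_1K_NT_N}.$$

The stepsizes $t_k$ with $k\le N$ and $T_k\ge(1-\theta)T_N$ add up to at least $\theta T_N$. By (2.3) and the last inequality, one of these indices satisfies

$$\|x_{k+1}-x_1\|\le C_2\sqrt{K_NT_N},\qquad\|g_{k+1}\|\le C_2\sqrt{K_N/T_N}.\tag{2.4}$$

For this index, $\sum_{i=k+1}^Nt_i/T_i\le\theta/(1-\theta)\le2\theta$. Thus (2.2) follows from (1.2) and (1.5).

It remains to bound $K_N$. If $f(x_{N+1})=F_N$, then $K_N=\psi_N$, and (1.1) and (2.4) give

$$f(x_{k+1})\le f(x_1)+C_2^2\psi_N+\sup_i\varepsilon_{2,i}.$$

By (2.2), $F_N\le C_3\psi_N$ for such $N$, where we may take $C_3\ge|f(x_1)|$.

For any other $N$, either $F_N=f(x_1)$ or $F_N=F_{N'}=f(x_{N'+1})$ for some $N'<N$. Since $\{\psi_k\}$ is nondecreasing, $F_N\le C_3\psi_N$ for all $N$.

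Hence $f(x_{N+1})\ge b$ implies $K_N\le(1+C_3+|b|)\psi_N$. Now (2.1) follows from (2.4) and $\psi_NT_N\ge t_1$. □

The next lemma uses a standard recession argument (see Section 8 of [12]).

**Lemma 2.2.** *Let* $v_j\in\partial_{\eta_j}f(y_j)$, *where* $\{\eta_j\}$ *and* $\{\|v_j\|\|y_j\|\}$ *are bounded and* $v_j\to0$. *Then*

$$\limsup_{j\to\infty} f(y_j)\le f^*+\limsup_{j\to\infty}\eta_j.$$

*Proof.* Pass to a subsequence along which $f(y_j)$ tends to its upper limit. Fix $u\in\operatorname{dom}f$. It suffices to prove the bound with $f(u)$ in place of $f^*$. By (1.1),

$$f(y_j)\le f(u)+\langle v_j,y_j-u\rangle+\eta_j.\tag{2.5}$$

This settles the case in which $\{y_j\}$ has a bounded subsequence.

Otherwise we may assume that $\|y_j\|\to\infty$ and $y_j/\|y_j\|\to d$. By (2.5), $\{f(y_j)\}$ is bounded above. Lower semicontinuity and convexity give, for every $s>0$,

$$f(u+sd)\le\liminf_{j\to\infty}f\Big(u+\frac{s}{\|y_j\|}(y_j-u)\Big)\le f(u).$$

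Applying (1.1) at the point $u+\|y_j\|d$, we obtain

$$f(y_j)\le f(u)+\|v_j\|\|y_j\|\,\Big\|\frac{y_j}{\|y_j\|}-d\Big\|+\|v_j\|\|u\|+\eta_j.$$

The two middle terms tend to zero. □

The exponent $n/2$ comes from the following volume estimate. The use of a monotone functional of nested convex bodies is in the spirit of Manselli and Pucci [11].

**Lemma 2.3.** *Let* $S\subset R^n$ *be closed and convex with* $0\in S$, *let* $\lambda\ge1$, *and put*

$$\omega(R)=\sup\{\operatorname{dist}(q,S):q\in\lambda S,\ \|q\|\le R\}.$$

*Then* $\sum_{j\ge1}\big(2^{-j}\omega(2^j)\big)^{n/2}<\infty$.

*Proof.* Let $B$ be the closed unit ball, and fix an integer $l$ with $2^l\ge2\lambda$. For integers $i$, the sets

$$Q_i=(2^{-i}S\cap2B)+B$$

decrease with $i$ and lie in $3B$.

Take $q\in\lambda S\setminus S$ with $2^{i-1}\le\|q\|\le2^i$. Put $z=2^{-i}q$ and $w=2^{-i}\operatorname{dist}(q,S)\in(0,1]$. Projecting $z$ onto $2^{-i}S$ gives a unit vector $e$ and a number $h\ge0$ such that

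$$\langle e,y\rangle\le h\ \text{ for } y\in2^{-i}S,\qquad\langle e,z\rangle=h+w.$$

In an orthonormal basis with first vector $e$, consider the box

$$P=\Big[1-\tfrac{3w}4,\,1-\tfrac w2\Big]\times\Big[0,\sqrt{w/(2n)}\Big]^{n-1}.$$

It lies in $B$, because $(1-w/2)^2+w/2\le1$. The segment $[z,2z]$ lies in $2^{l-i}S\cap2B$. Moreover, $\langle e,\cdot\rangle$ exceeds $h+1$ on $[z,2z]+P$ and is at most $h+1$ on $Q_i$. Therefore

$$[z,2z]+P\subset Q_{i-l}\setminus Q_i.$$

Some coordinate of $z$ in this basis has modulus at least $1/(2\sqrt n)$. The set $[z,2z]+P$ contains a parallelepiped spanned by $z$ and the edges of $P$ in the other $n-1$ directions. At most one of these edges has length $w/4$, and the rest have length $\sqrt{w/(2n)}$. Its volume is thus at least $c_nw^{n/2}$, where $c_n>0$ depends only on $n$.

Let $w_i$ be the supremum of $w$ over all such $q$, with $w_i=0$ if there is none. Then

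$$c_n\sum_{i\ge1}w_i^{n/2}\le\sum_{i\ge1}\operatorname{vol}(Q_{i-l}\setminus Q_i)\le l\operatorname{vol}(3B).$$

Finally, $\omega(2^j)\le\max\{1,2w_1,\dots,2^jw_j\}$, so

$$\big(2^{-j}\omega(2^j)\big)^{n/2}\le2^{-jn/2}+\sum_{i=1}^j2^{(i-j)n/2}w_i^{n/2}.$$

The right side is summable in $j$. □

We turn to condition (1.4). For fixed $N$, let $\tau_k=t_k+\dots+t_N$ and define

$$E_n(N)=\max\sum_{j=1}^p\frac1{\tau_{a_j}}\sum_{k=a_j}^{a_{j-1}-1}t_k\varepsilon_{2,k}.\tag{2.6}$$

The maximum is over $1\le p\le n$ and integers $N+1=a_0>a_1>\dots>a_p\ge1$. From the definition,

$$E_n(N)\le\min\Big\{n\max_{k\le N}\varepsilon_{2,k},\ \sum_{k=1}^N\frac{t_k\varepsilon_{2,k}}{\tau_k}\Big\}.\tag{2.7}$$

The proof below uses tail averages as in [15]. The device of selecting last visits to levels of $f$ and counting pairwise obtuse vectors appears in [2]. There the levels are equally spaced, and a Lipschitz bound prevents an iteration from skipping one. Here the levels are chosen recursively from the tail averages. This requires no bound on a single step, and it produces the quantity (2.6).

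**Lemma 2.4.** *Let Algorithm 1 satisfy* (1.4) *for* $k\le N$. *Then, for every* $u\in\operatorname{dom}f$,

$$f(x_{N+1})\le f(u)+\frac{\|x_1-u\|^2}{2T_N}+2E_n(N).\tag{2.8}$$

*Proof.* Put $z=x_{N+1}$, $\tau_{N+1}=0$, $A_{N+1}=f(z)$, and

$$A_k=\frac1{\tau_k}\sum_{i=k}^Nt_i[f(x_{i+1})-\varepsilon_{2,i}],\qquad 1\le k\le N.$$

By (1.1) and (1.4), every $y\in\operatorname{dom}f$ satisfies

$$\|x_{i+1}-y\|^2\le\|x_i-y\|^2+2t_i[f(y)-f(x_{i+1})+\varepsilon_{2,i}].$$

Summing over $k\le i\le N$ gives

$$\|z-y\|^2\le\|x_k-y\|^2+2\tau_k[f(y)-A_k].\tag{2.9}$$

In particular,

$$A_k\le f(x_k),\qquad A_1\le f(u)+\frac{\|x_1-u\|^2}{2T_N}.\tag{2.10}$$

Adding (2.9) to its special case $y=x_k$ gives

$$\langle x_k-z,y-z\rangle\le\tau_k[f(x_k)+f(y)-2A_k].\tag{2.11}$$

Starting from $a_0=N+1$ and $\beta_0=f(z)$, we construct indices $a_j$ and nonincreasing levels $\beta_j$ such that

$$A_{a_j}\ge\beta_j,\qquad f(x_k)\ge\beta_j\quad\text{for }a_j\le k\le N+1.\tag{2.12}$$

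This holds for $j=0$. Suppose that it holds for $j-1$ and that $a_{j-1}\ge2$. Let $a_j$ be the largest $k<a_{j-1}$ with $f(x_k)<\beta_{j-1}$, and let $a_j=1$ if there is no such $k$. Put

$$e_j=\frac1{\tau_{a_j}}\sum_{k=a_j}^{a_{j-1}-1}t_k\varepsilon_{2,k},\qquad\beta_j=\beta_{j-1}-2e_j.$$

We have $f(x_k)\ge\beta_{j-1}$ for $a_j<k\le N+1$. Consequently,

$$\tau_{a_j}A_{a_j}=\tau_{a_{j-1}}A_{a_{j-1}}+\sum_{k=a_j}^{a_{j-1}-1}t_k[f(x_{k+1})-\varepsilon_{2,k}]\ge\tau_{a_j}(\beta_{j-1}-e_j),$$

that is,

$$2A_{a_j}\ge\beta_{j-1}+\beta_j.\tag{2.13}$$

Together with (2.10), this proves (2.12) for $j$.

Stop at the first $p$ for which $a_p=1$ or $p=n$. Then $f(z)\le\beta_p+2E_n(N)$. If $a_p=1$, then $\beta_p\le A_1$, and (2.8) follows from (2.10).

Otherwise $p=n$ and $a_n\ge2$, and it suffices to show that $\beta_n\le f(u)$. Suppose that $f(u)<\beta_n$. Put $y_j=x_{a_j}$ for $1\le j\le n$, and $y_{n+1}=u$. Then $f(y_j)<\beta_{j-1}\le f(z)$ for all $j$. For $j<l$, (2.13) gives

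$$f(y_j)+f(y_l)<\beta_{j-1}+\beta_j\le2A_{a_j}.$$

Hence $\langle y_j-z,y_l-z\rangle<0$ by (2.11).

These $n+1$ vectors satisfy a nontrivial relation $\sum c_j(y_j-z)=0$. Since their mutual inner products are negative,

$$\Big\|\sum_j|c_j|(y_j-z)\Big\|^2\le\Big\|\sum_jc_j(y_j-z)\Big\|^2=0.$$

Thus $z$ is a convex combination of points at which $f$ is smaller than $f(z)$. This contradicts convexity. □

**Theorem 2.1.** *Let* $\{x_k\}$ *be generated by Algorithm 1 with* $T_k\to\infty$ *and* $\bar\varepsilon<\infty$.

(i) *If* (1.3) *and* (1.5) *hold and* $\{\psi_k\}$ *is bounded, then*

$$\limsup_{k\to\infty}f(x_k)\le f^*+\bar\varepsilon.$$

(ii) *If* (1.3) *and* (1.5) *hold and*

$$\sum_{k=1}^\infty\frac{t_k}{T_k\,\psi_k^{n/2}}=\infty,\tag{2.14}$$

*then* $\liminf_{k\to\infty}f(x_k)\le f^*+\bar\varepsilon$.

(iii) *If* (1.4) *holds for all large* $k$, *then, with no condition on* $\{\varepsilon_{1,k}\}$,

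$$\limsup_{k\to\infty}f(x_k)\le f^*+2n\bar\varepsilon.$$

*In particular, if* $\varepsilon_{2,k}\to0$, *then* $f(x_k)\to f^*$ *in cases* (i) *and* (iii).

*Proof.* (i) There is nothing to prove if $f(x_k)\to-\infty$. Otherwise take a real $b<\limsup f(x_k)$ and $\theta\in(0,\frac12]$. Apply Lemma 2.1 to the infinitely many $N$ with $f(x_{N+1})\ge b$. The resulting indices $k$ tend to infinity. Along them, (2.1) shows that $g_{k+1}\to0$ and that $\|g_{k+1}\|\|x_{k+1}\|$ is bounded. Lemma 2.2 and (2.2) give

$$b\le f^*+\bar\varepsilon+2\theta\sup_k\psi_k.$$

Let $\theta\to0$, and then let $b$ increase to $\limsup f(x_k)$.

(ii) Suppose that the conclusion fails. Then there are $u\in\operatorname{dom}f$, $\eta>\bar\varepsilon$, and real numbers $a,b$ with

$$f(u)<a<a+\eta<b<\liminf_{k\to\infty}f(x_k).$$

After a translation, $u=0$. Put $S=\{x:f(x)\le a\}$ and $\lambda=(b-f(0))/(a-f(0))$. By convexity, $\{x:f(x)\le b\}\subset\lambda S$. Let $\omega$ be as in Lemma 2.3.

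Apply Lemma 2.1 with $\theta=\frac12$, and put $R_N=C\sqrt{\psi_NT_N}$. For every large $N$ we obtain $y=x_{k+1}$ and $v=g_{k+1}$ with

$$v\in\partial_\eta f(y),\qquad f(y)\ge b,\qquad\|y\|\le R_N,\qquad\|v\|\le C^2\psi_N/R_N.$$

Let $\bar y$ be the projection of $y$ onto $S$. Then $\|\bar y\|\le\|y\|$, and (1.1) gives

$$\|v\|\|y-\bar y\|\ge f(y)-a-\eta>0.$$

Put $s=(b-a)/(f(y)-a)\in(0,1]$ and $q=\bar y+s(y-\bar y)$. Then $f(q)\le b$ and $\|q\|\le R_N$, and

$$\operatorname{dist}(q,S)=s\|y-\bar y\|\ge\frac{b-a-\eta}{\|v\|}.$$

Hence there is $c>0$ such that $\omega(R_N)/R_N\ge c/\psi_N$ for all large $N$.

Consider the finite sets $I_j=\{N:2^{j-1}<R_N\le2^j\}$. If $N\le N'$ belong to $I_j$, then $T_{N'}/T_N\le R_{N'}^2/R_N^2<4$. It follows that $\sum_{N\in I_j}t_N/T_N\le4$. Since $\omega$ is nondecreasing, for large $j$ we have

$$\sum_{N\in I_j}\frac{t_N}{T_N\psi_N^{n/2}}\le4\Big(\frac2c\Big)^{n/2}\big(2^{-j}\omega(2^j)\big)^{n/2}.$$

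Lemma 2.3 now contradicts (2.14).

(iii) Fix $\eta>\bar\varepsilon$. After discarding finitely many iterations, (1.4) and $\varepsilon_{2,k}\le\eta$ hold for all $k$. By (2.7) and (2.8), $\limsup f(x_k)\le f(u)+2n\eta$ for every $u\in\operatorname{dom}f$. Take the infimum over $u$ and $\eta$. □

Part (i) contains the assertion $f(x_k)\to f^*$ of Theorem 2.1(iv) of [3]. To see this, enlarge finitely many $\varepsilon_{1,k}$ so that (1.3) holds from the start, and take $\psi_k=1$ and $\delta_k=\varepsilon_{1,k}$.

For $t_k=1$, part (i) allows $\varepsilon_{1,k}=O(1/k)$, and part (ii) allows $\varepsilon_{1,k}=O((\log k)^{2/n}/k)$.

## 3. Convergence Rate and Sharpness

We first show that (2.8) has the right order for every choice of the parameters.

**Theorem 3.1.** *Fix* $n\ge1$, $N\ge1$, $R\ge0$, *and numbers* $t_k>0$, $\varepsilon_{2,k}\ge0$ *for* $k\le N$. *Let* $W$ *be the supremum of* $f(x_{N+1})-f^*$ *over all* $f$ *on* $R^n$ *with a minimizer within distance* $R$ *of* $x_1$, *and over all runs of Algorithm 1 with these parameters that satisfy* (1.4). *Then*

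$$\frac14\max\Big\{\frac{R^2}{T_N},\,E_n(N)\Big\}\le W\le\frac{R^2}{2T_N}+2E_n(N).\tag{3.1}$$

*The upper bound is at most* 10 *times the lower bound.*

*Proof.* The upper bound is Lemma 2.4.

Take $f(x)=R\|x\|/(2T_N)$ and $\|x_1\|=R$. Exact proximal steps give $\|x_{N+1}\|=R/2$, so $W\ge R^2/(4T_N)$.

For the other lower bound we assign one coordinate to each block in (2.6); compare the staged examples in [7] and [2]. Let $a_0>\dots>a_p$ attain the maximum, and fix $j$. Put $\eta_k=\varepsilon_{2,k}$ for $a_j\le k<a_{j-1}$, and $\eta_k=0$ otherwise. Define

$$V=\sum_{k=1}^Nt_k\eta_k,\qquad\gamma=\frac{\sqrt V}{2\tau_{a_j}},\qquad\varphi_j(s)=\begin{cases}\gamma s,&s\ge0,\\+\infty,&s<0.\end{cases}$$

Let $s_1=0$, and let $s_{k+1}$ be the larger root of

$$s(s-s_k+t_k\gamma)=t_k\eta_k.$$

Then $s_{k+1}\ge\max\{0,s_k-t_k\gamma\}$. The number $g=(s_k-s_{k+1})/t_k$ satisfies $g\le\gamma$ and $(\gamma-g)s_{k+1}=\eta_k$. Hence $g\in\partial_{\eta_k}\varphi_j(s_{k+1})$.

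For $k\ge a_j$, the numbers $w_k=s_k+\gamma\sum_{i=a_j}^{k-1}t_i$ are nonnegative and nondecreasing, and

$$w_{k+1}^2-w_k^2\ge s_{k+1}(w_{k+1}-w_k)=t_k\eta_k.$$

Thus $w_{N+1}\ge\sqrt V$. It follows that $s_{N+1}\ge\sqrt V/2$ and $\varphi_j(s_{N+1})\ge V/(4\tau_{a_j})$.

Now take $f(x)=\sum_{j=1}^p\varphi_j(x^{(j)})$, where $x^{(j)}$ is the $j$th coordinate. Start from the minimizer $x_1=0$ and run the $p$ recursions in their coordinates. The blocks are disjoint, so the errors at iteration $k$ add up to at most $\varepsilon_{2,k}$. We obtain $f(x_{N+1})-f^*\ge E_n(N)/4$. □

Suppose that $t_k=1$ and $\varepsilon_{2,k}=\varepsilon>0$. Choosing $\tau_{a_j}=Q^j$ with a large integer $Q$ shows that $E_n(N)\to n\varepsilon$ as $N\to\infty$. In the last example, exact proximal steps return to the origin after finitely many iterations, so the run can be repeated indefinitely. Therefore the factor $2n$ in Theorem 2.1(iii) cannot be replaced by a number smaller than $n/4$.

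To treat the other hypotheses of Theorem 2.1, we construct sequences with

$$g_{k+1}\in\partial f(x_{k+1}),\qquad g_k\to0,\qquad\|x_{k+1}-x_k\|\le\|g_{k+1}\|\le\tfrac12\sqrt{\psi_k/k}.\tag{3.2}$$

Such sequences satisfy $f(x_{k+1})-f(x_k)\le\|g_{k+1}\|^2$. They are therefore runs of Algorithm 1 with $t_k=1$, $\varepsilon_{1,k}=\psi_k/k$, and $\varepsilon_{2,k}=0$. They satisfy (1.3) with $m=1$, even without its last term.

**Theorem 3.2.** *Let* $n\ge2$ *and* $1\le\psi_1\le\psi_2\le\cdots$.

(i) *If* $\{\psi_k\}$ *is unbounded, there are a Lipschitz convex* $f$ *with* $\min f=0$ *and sequences satisfying* (3.2) *such that* $\limsup f(x_k)>0$.

(ii) *If* $\sum1/(k\psi_k^{n/2})<\infty$, *there are such a function and such sequences with* $\inf_kf(x_k)>0$.

(iii) *For arbitrary* $t_k>0$ *and* $\varepsilon_{2,k}\ge0$, *there are a proper lower-semicontinuous convex* $f$ *with* $\min f=0$ *and a run of Algorithm 1 satisfying* (1.4) *such that* $f(x_{k+1})=\varepsilon_{2,k}/2$ *for all* $k$.

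*Proof.* In (i) and (ii) we take

$$f(x)=\max\Big\{0,\ \sup_{i\ge1}\langle v_i,x\rangle\Big\}$$

with $v_i\to0$. This function is positively homogeneous, so we may replace $(f,x_k,g_k)$ by $(cf,cx_k,cg_k)$ for any $c>0$. For the last inequality in (3.2), it therefore suffices to prove $k\|g_{k+1}\|^2=O(\psi_k)$. In (i) and (iii) it suffices to treat $n=2$.

(i) Choose positive integers $M_j$ with $M_{j+1}\ge8M_j$ and $\psi_{M_j}\ge2^j$. Put

$$\gamma_j=\sqrt{2^{j+1}/M_j},\qquad v_j=\gamma_j(1,-2^{-j}),\qquad X_j=\gamma_j^{-1}(2,2^j).$$

Since $\gamma_{j+1}\le\gamma_j/2$,

$$\langle v_i,X_j\rangle=(\gamma_i/\gamma_j)(2-2^{j-i})\le1,$$

with equality for $i=j$. Thus $f(X_j)=1$, and $v_j$ is a subgradient at every point of $[0,X_j]$.

During the iterations $M_j\le k<3M_j$, move from $0$ to $X_j$ and back in steps of equal length, with $g_{k+1}=v_j$. At all other iterations stay at $0$, with $g_{k+1}=0$. On the $j$th excursion,

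$$\|x_{k+1}-x_k\|=\|X_j\|/M_j\le\gamma_j\le\|v_j\|,\qquad k\|v_j\|^2\le12\cdot2^j\le12\psi_k.$$

This proves (i).

(ii) Let $r_j$ be the smallest number among $1,\frac12,\frac14,\dots$ with $r_j^2\ge1/\psi_{2^j}$. The sequence $\{r_j\}$ is nonincreasing, and $\sum r_j^n<\infty$ by Cauchy condensation.

Put $d=n-2$. For each value $r$, split the finitely many indices with $r_j=r$ into consecutive *layers* of $r^{-d}$ indices, the last of which may be shorter. Define $p_j\in[-1,1]^d$ and $h_j\ge0$, starting from $p_1=0$ and $h_1=0$, by the following rules:

- Within a layer, $h_j$ is constant. The points $p_j$ follow a nearest-neighbor path without repetitions through a cubic grid with mesh $r$ and $r^{-d}$ points, starting at a corner.
- If $j$ ends a layer, then $p_{j+1}=p_j$ and $h_{j+1}=h_j+r_j^2$.

The usual back-and-forth ordering of a grid gives the required path. The grid can be placed in $[-1,1]^d$, because each point of this set is a corner of a unit cube contained in it. If $d=0$, each layer has one index and the $p_j$ are omitted.

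A full layer raises $h$ by $r^2$, which is the sum of $r_j^n$ over that layer. There is at most one short layer for each $r$. Hence $\{h_j\}$ is bounded. So are the vectors

$$P_j=(1,\ p_j,\ \|p_j\|^2+h_j),\qquad L_i=(r_i^2+h_i-\|p_i\|^2,\ 2p_i,\ -1)$$

in $R^n$. Let the integer $D$ bound their norms, and note that $\|L_i\|\ge1$. Put

$$v_i=8^{-i}L_i,\qquad X_j=8^jr_j^{-2}P_j.$$

Then

$$c_{ij}:=\langle v_i,X_j\rangle=8^{j-i}r_j^{-2}\big(r_i^2+h_i-h_j-\|p_i-p_j\|^2\big).$$

The two rules give $c_{jj}=1$, $c_{j,j+1}=0$, and $c_{j+1,j}\ge0$. If $i<j$, then $\|p_i-p_j\|\ge r_i$ or $h_j-h_i\ge r_i^2$, so $c_{ij}\le0$. If $i>j$, then $h_i-h_j\le(i-j)r_j^2$, so

$$c_{ij}\le(i-j+1)8^{j-i}\le\tfrac14.$$

Consequently, at $x=(1-s)X_j+sX_{j+1}$ with $s\in[0,1]$,

$$\langle v_j,x\rangle=1-s,\qquad\langle v_{j+1},x\rangle\ge s,\qquad\langle v_i,x\rangle\le\tfrac14\quad(i\ne j,j+1).$$

Thus $f(x)\ge\frac12$, and $v_j$ or $v_{j+1}$ belongs to $\partial f(x)$.

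Starting from $x_1=X_1$, traverse the segments $[X_j,X_{j+1}]$ in order. Use

$$M_j=2D\,64^{j+1}r_{j+1}^{-2}$$

equal steps on the $j$th segment, with $g_{k+1}\in\{v_j,v_{j+1}\}\cap\partial f(x_{k+1})$. This segment has length at most $2D\,8^{j+1}r_{j+1}^{-2}$, so

$$\|x_{k+1}-x_k\|\le8^{-j-1}\le\|g_{k+1}\|\le D8^{-j}.$$

For $j\ge2$, an iteration $k$ on this segment satisfies $2^{j+1}\le M_{j-1}<k\le2M_j$. Therefore

$$k\|g_{k+1}\|^2\le256D^3r_{j+1}^{-2}\le256D^3\psi_{2^{j+1}}\le256D^3\psi_k.$$

This proves (ii).

(iii) Let $f(\xi,\zeta)=\xi^2/\zeta+\xi+\zeta$ for $\xi\ge0$ and $\zeta>0$. Let $f(0,0)=0$, and let $f=+\infty$ elsewhere. This function is convex and lower semicontinuous. It takes every nonnegative value on each square $[0,s]^2$ with $s>0$.

Put $x_1=0$, and choose $x_{k+1}\in[0,\min\{t_k,t_{k+1}\}]^2$ with $f(x_{k+1})=\varepsilon_{2,k}/2$. Then $g_{k+1}=(x_k-x_{k+1})/t_k$ lies in $[-1,1]^2$. Hence $|\langle g_{k+1},y\rangle|\le f(y)$ for all $y$, and so

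$$f(y)\ge\langle g_{k+1},y-x_{k+1}\rangle-f(x_{k+1}).$$

This says that $g_{k+1}\in\partial_{\varepsilon_{2,k}}f(x_{k+1})$. □

In particular, let $n\ge2$ and $T_k\to\infty$. Then the condition $\varepsilon_{2,k}\to0$ is necessary and sufficient for every run satisfying (1.4) to be minimizing for every $f$.

## 4. Applications

We apply the preceding results to two methods:

- *The proximal point algorithm of* [13], *with relative and absolute errors.*
- *The ε-subgradient iteration of* [4], *with a projection and without a descent test.*

**Example 4.1.** *An Inexact Proximal Point Algorithm*

Rockafellar's criteria [13] require summable relative or absolute tolerances. The following version allows a fixed relative tolerance together with an absolute one.

**Algorithm 4.1.** Fix $\sigma\in[0,1)$ and $x_1\in\operatorname{dom}f$. Given $\lambda_k>0$ and $\rho_k\ge0$, find $x_{k+1}$ and $g_{k+1}\in\partial f(x_{k+1})$ with

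$$\|x_{k+1}-x_k+\lambda_kg_{k+1}\|\le\sigma\|x_{k+1}-x_k\|+\rho_k.\tag{4.1}$$

**Lemma 4.1.** *Put* $\kappa=1-\sigma$. *Algorithm 4.1 is a case of Algorithm 1 satisfying* (1.3), *with*

$$t_k=\frac{\kappa\lambda_k}{16},\qquad\varepsilon_{1,k}=\frac{\rho_k^2}{\kappa\lambda_k},\qquad\varepsilon_{2,k}=0,\qquad m=\frac{\kappa^2}{16}.$$

*Proof.* Let $d=\|x_{k+1}-x_k\|$. By (4.1),

$$\kappa d-\rho_k\le\lambda_k\|g_{k+1}\|\le2d+\rho_k.$$

The first inequality gives (1.3), because $\sqrt{t_k\varepsilon_{1,k}}=\rho_k/4$. The second gives $\lambda_k^2\|g_{k+1}\|^2\le8d^2+2\rho_k^2$. By (1.1) and (4.1),

$$\lambda_k[f(x_k)-f(x_{k+1})]\ge\kappa d^2-\rho_kd\ge\frac{\kappa d^2}2-\frac{\rho_k^2}{2\kappa}\ge\frac{\kappa\lambda_k^2}{16}\|g_{k+1}\|^2-\frac{\rho_k^2}\kappa.$$

This is (1.2). □

**Theorem 4.1.** *In Algorithm 4.1, suppose that* $\Lambda_k=\lambda_1+\dots+\lambda_k\to\infty$ *and* $\rho_k\le\lambda_k\sqrt{\psi_k/\Lambda_k}$, *where* $1\le\psi_1\le\psi_2\le\cdots$.

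(a) *If* $\{\psi_k\}$ *is bounded, then* $f(x_k)\to f^*$.

(b) *If* $\sum\lambda_k/(\Lambda_k\psi_k^{n/2})=\infty$, *then* $\liminf f(x_k)=f^*$.

(c) *Let* $n\ge2$, $\lambda_k=1$, *and* $\rho_k=\sqrt{\psi_k/k}$. *Then each of the conditions in* (a) *and* (b) *is necessary for its conclusion to hold for all* $f$ *and all runs, even when* $\sigma=0$.

*Proof.* By Lemma 4.1, condition (1.5) holds with $\psi_k/\kappa$ in place of $\psi_k$, and $t_k/T_k=\lambda_k/\Lambda_k$. Theorem 2.1 gives (a) and (b).

A sequence satisfying (3.2) has $\|x_{k+1}-x_k+g_{k+1}\|\le\sqrt{\psi_k/k}$. Hence (c) follows from Theorem 3.2. □

For unit stepsizes, absolute tolerances $O(k^{-1/2})$ thus make the whole sequence minimizing. Tolerances $O(k^{-1/2}(\log k)^{1/n})$ give a minimizing subsequence. For $n\ge2$, the exponent $1/n$ cannot be increased.

**Example 4.2.** *The Projected ε-Subgradient Method*

Let $h:R^n\to R$ be convex. Let $X$ be nonempty, closed, and convex, with projection $P_X$. Put $f=h$ on $X$ and $f=+\infty$ elsewhere.

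**Algorithm 4.2.** Start from $x_1\in X$. Given $t_k>0$ and $\eta_k\ge0$, choose $\gamma_k\in\partial_{\eta_k}h(x_k)$ and set $x_{k+1}=P_X(x_k-t_k\gamma_k)$.

**Lemma 4.2.** *Algorithm 4.2 is a case of Algorithm 1 satisfying* (1.4), *with* $g_{k+1}=(x_k-x_{k+1})/t_k$ *and*

$$\varepsilon_{1,k}=\varepsilon_{2,k}=\eta_k+\eta_{k+1}+t_k\|\gamma_k\|\|\gamma_{k+1}-\gamma_k\|.\tag{4.2}$$

*Proof.* Let $y\in X$. Applying (1.1) to $h$ at $x_k$ and at $x_{k+1}$ gives

$$h(y)\ge h(x_{k+1})+\langle\gamma_k,y-x_{k+1}\rangle+\langle\gamma_{k+1}-\gamma_k,x_k-x_{k+1}\rangle-\eta_k-\eta_{k+1}.$$

The properties of the projection give

$$\langle\gamma_k,y-x_{k+1}\rangle\ge\langle g_{k+1},y-x_{k+1}\rangle,\qquad\|x_k-x_{k+1}\|\le t_k\|\gamma_k\|.$$

Hence $g_{k+1}\in\partial_{\varepsilon_{2,k}}f(x_{k+1})$. Taking $y=x_k$ in (1.1) then gives (1.2). □

**Theorem 4.2.** *Every run of Algorithm 4.2 satisfies* (2.8) *with the errors* (4.2). *If* $\sum t_k=\infty$, $\eta_k\to0$, *and* $t_k\|\gamma_k\|\|\gamma_{k+1}-\gamma_k\|\to0$, *then* $h(x_k)\to\inf_Xh$. *The last hypothesis holds, in particular, if* $t_k\to0$ *and* $\{\gamma_k\}$ *is bounded.*

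*Proof.* Combine Lemma 4.2 with Lemma 2.4 and Theorem 2.1(iii). □

For a Lipschitz function with a minimizer, exact subgradients, and a constant stepsize, Theorem 4.2 recovers the order of the bound in [2], with a larger constant. Its convergence statement needs neither a minimizer, nor a bounded set $X$, nor monotone stepsizes, nor a rate of decay of the errors.

The results above concern function values and make no new claim about convergence of the iterates. Two questions remain open. One is the best factor in Theorem 2.1(iii), which lies between $n/4$ and $2n$. The other is an exact criterion under (1.3) for irregular stepsizes and errors, since the necessity proved here is for unit stepsizes and nondecreasing $\{\psi_k\}$.
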